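\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Trel}{T_{\mathrm{rel}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{CSMA with Collisions:\\ A Sharp Mixing Threshold under Primary Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of queue-based carrier sense multiple access (CSMA) rests on how
quickly the schedule mixes while the weights are held fixed. For the slotted
algorithm with collisions of Shah and Shin \cite{SS}, and for its variant in
\cite{SST}, the bounds given there are doubly exponential in the number $n$ of
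links. Under primary interference, where schedules are matchings,
collision-free CSMA mixes in time polynomial in $n$ and in the largest weight
$W_{\max}$ \cite{JS}. This note asks whether that guarantee survives
collisions.

The answer depends on the maximum degree $\Delta$ of the network. For
$\Delta\le4$, the chain of \cite{SS} has relaxation time $O(W_{\max}^3)$ for
all fixed weights, independently of $n$. For $\Delta=5$, its relaxation time
can be exponential in $n$ with bounded weights.

More generally, let $\Delta\ge3$, let links attempt with probability $a$ in
place of $1/2$, and let an attempt that meets no collision succeed with a fixed
probability $q>0$. Polynomial mixing holds for every $q$, on all networks and
for all fixed weights, if and only if $a\le(2\Delta-3)/(\Delta-1)^2$.
\end{abstract}

\section{Setup}

A network is a finite simple graph $H$ of maximum degree at most $\Delta$,
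where $\Delta\ge3$. Its vertices are stations. Its $n$ edges are links, each
serving one queue. Time is divided into slots $\tau=0,1,\dots$. As in
\cite{SS}, a link with nothing to send transmits dummy data, so the queues
affect the schedule only through weights $W_e\ge1$ on the links. We hold these
weights fixed and write $W_{\max}=\max_eW_e$.

\subsection{Scheduling constraints}

Interference is \emph{primary}: two links are \emph{neighbors}, and cannot be
served together, when they share a station. The interference graph $G$ is thus
the line graph of $H$. An input-queued switch is the case where $H$ is complete
bipartite.

A link is \emph{active} in a slot if it transmits successfully. The set
$\sigma(\tau)$ of active links is a matching of $H$. When a slot ends, each link
learns only whether it or one of its neighbors was active. A link is
\emph{free} in a matching $\sigma$ if both of its stations are unmatched. Let
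$F(\sigma)$ be the set of free links.

\subsection{Relaxation time}

The schedule will be an irreducible Markov chain $P$ with stationary
distribution $\pi$. Norms and inner products of functions are those of
$L^2(\pi)$. Following \cite{SS}, let $\|P^*\|$ be the norm of the adjoint of $P$
on functions of mean zero. The \emph{relaxation time} is
$\Trel=(1-\|P^*\|)^{-1}$.

\begin{definition}[fast, slow]
An algorithm is \emph{fast} at degree $\Delta$ if $\Trel$ is bounded by one
polynomial in $n$ and $W_{\max}$, over all networks of maximum degree at most
$\Delta$ and all weights. It is \emph{slow} at degree $\Delta$ if, for some
$c>0$, there are such networks with $n\to\infty$ and bounded weights on which
$\Trel\ge e^{cn}$.
\end{definition}

\section{The algorithm}

Fix $a\in(0,1)$ and $q\in(0,1]$. In slot $\tau$, each link $e$ does the
following, using independent randomness.
\begin{itemize}
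\item[1.] If $e\in\sigma(\tau-1)$, it releases the medium with probability
$1/(2W_e)$. Otherwise it remains active.
\item[2.] If a neighbor of $e$ is in $\sigma(\tau-1)$, it is silent.
\item[3.] If $e\in F(\sigma(\tau-1))$, it attempts with probability $a$. The
attempt fails if a neighbor also attempts. If none does, it succeeds with
probability $q$.
\end{itemize}

The algorithm of Shah and Shin is the case $a=1/2$, $q=1$. Their links do
nothing with probability $1/2$, which we read as keeping their current status.
This accounts for the factor $2$ in step 1. The parameter $q$ allows for
attempts that are lost to noise.

We shall use the notation
\begin{equation}\label{eq:par}
b=\frac1{1-a},\qquad t=b-1,\qquad \lambda_e=2qtW_e,\qquad
\eta=1-(2\Delta-3)\frac{\sqrt b-1}{\sqrt b+1}.
\end{equation}
The critical attempt probability is
\[
a_c(\Delta)=\frac{2\Delta-3}{(\Delta-1)^2}.
\]
The conditions $a\le a_c(\Delta)$, $\eta\ge0$ and
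$\sqrt b\le(\Delta-1)/(\Delta-2)$ are equivalent.

\section{Properties of the algorithm}

We establish the following two results. We read $1/0$ as $\infty$.

\begin{theorem}\label{thm:fast}
There is an absolute constant $C$ such that, if $a\le a_c(\Delta)$, then for
every $q$, every network of maximum degree at most $\Delta$ and all weights,
\[
\Trel\le \frac{C\Delta^{10}}{aq}\,\min\{n,1/\eta\}^{27}\,W_{\max}^3 .
\]
In particular the algorithm is fast at degree $\Delta$. For $a<a_c(\Delta)$ its
relaxation time is bounded independently of $n$.
\end{theorem}

\begin{theorem}\label{thm:slow}
The algorithm is slow at degree $\Delta$ in each of the following cases.
\begin{itemize}
\item[(a)] $a>a_c(\Delta)$, and $q$ is small enough in terms of $a$ and $\Delta$.
\item[(b)] $a=1/2$, $q=1$ and $\Delta\ge5$.
\item[(c)] $a=A/\Delta$ with $A\ge3$, $q=1$, and $\Delta$ is large enough in
terms of $A$.
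\end{itemize}
\end{theorem}

Since $a_c(4)=5/9>1/2$, the algorithm of \cite{SS} is fast exactly when
$\Delta\le4$. Since $a_c(\Delta)\ge2/\Delta$, noiseless links at large degree are
fast for $a\le2/\Delta$ and slow for $a=3/\Delta$. We have not optimized the
exponents in Theorem \ref{thm:fast}.

The value of $a_c$ can be understood as follows. Free links protect one another
from becoming active, because their attempts collide. Adjacent unmatched
stations therefore attract. If the weight is concentrated on a perfect
matching, each link of that matching acts as an Ising spin with $2\Delta-2$
neighbors, and $\eta\ge0$ is the uniqueness condition of this Ising model.
Theorem \ref{thm:fast} shows that no other network or choice of weights becomes
slow earlier.

\subsection{The Markov chain \& its stationary distribution}

Every schedule can move to the empty schedule and back, so $P$ is irreducible.
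In \cite{SS} it is studied as one of a class of non-reversible chains. The
particular chain produced by the algorithm is in fact reversible. Formula
\eqref{eq:pi} below is a close relative of the product form of Jiang and Walrand
\cite[Theorem 1]{JW}, taken with collisions that last one slot.

\begin{lemma}\label{lem:pi}
The chain $P$ is reversible, and
\begin{equation}\label{eq:pi}
\pi_\sigma\propto b^{|F(\sigma)|}\prod_{e\in\sigma}\lambda_e .
\end{equation}
Let $\sigma,\sigma'$ be consecutive schedules in stationarity and let
$\rho=\sigma\cup\sigma'$. Then for every $f$,
\begin{equation}\label{eq:form}
-\tfrac12\|f\|^2\le\langle f,Pf\rangle\le
\|f\|^2-\tfrac34\,\E\Var(f(\sigma)\mid\rho).
\end{equation}
\end{lemma}

\begin{proof}
A transition from $\sigma$ to $\sigma'$ is possible exactly when $\rho$ is a
matching. Put $S=\sigma'\setminus\sigma$. The set $F(\sigma)$ splits into $S$,
the free neighbors of $S$, and $F(\rho)$. The links of the first set must
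attempt and survive the noise, those of the second must be silent, and those of
the third must produce no success. Given the first two requirements, the third
has a probability $\nu(\rho)>0$ that depends only on $\rho$. Hence
\[
P_{\sigma\sigma'}=(qt)^{|S|}\,b^{|F(\rho)|-|F(\sigma)|}\,\nu(\rho)
\prod_{e\in\sigma\setminus\sigma'}\frac1{2W_e}
\prod_{e\in\sigma\cap\sigma'}\Bigl(1-\frac1{2W_e}\Bigr).
\]
With $\pi$ as in \eqref{eq:pi}, this gives
\begin{equation}\label{eq:joint}
\pi_\sigma P_{\sigma\sigma'}\propto(qt)^{|\rho|}\,b^{|F(\rho)|}\,\nu(\rho)
\prod_{e\in\sigma\cap\sigma'}(2W_e-1).
\end{equation}
The right side is symmetric in $\sigma$ and $\sigma'$, which proves the first
claim.

By \eqref{eq:joint}, given $\rho$ the pairs $(\sigma_e,\sigma'_e)$, $e\in\rho$,
are independent. Each takes the values $(1,0)$, $(0,1)$, $(1,1)$ in the
proportions $1:1:2W_e-1$. This is one step of a stationary two-state chain
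with second eigenvalue $-1/(2W_e)$. The product of these chains has its
nontrivial eigenvalues in $[-1/2,1/4]$. So
$\Cov(f(\sigma),f(\sigma')\mid\rho)$ lies between $-1/2$ and $1/4$ times
$\Var(f(\sigma)\mid\rho)$. Adding $\E[f(\sigma)\mid\rho]^2$ and averaging gives
\eqref{eq:form}.
\end{proof}

For $a\le a_c(\Delta)$, \eqref{eq:pi} gives
$\log(1/\pi_{\min})=O(n\log(2W_{\max}/(aq)))$. Theorem \ref{thm:fast} therefore
also gives a polynomial bound on the mixing time in total variation, which is
$O(\Trel\log(4/\pi_{\min}))$.

\subsection{Fast mixing}

For a set $S$ of links, let $\Pi_S$ denote conditional expectation under $\pi$
given the states of the links outside $S$. Define
\[
\cD(f)=\sum_e\|f-\Pi_ef\|^2 .
\]
Theorem \ref{thm:fast} follows from two lemmas. The first concerns $\pi$ alone.
The second passes from updates of single links to the algorithm, in which all
links act at once. In both, $C$ is an absolute constant.

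\begin{lemma}\label{lem:poincare}
If $a\le a_c(\Delta)$, then
$\Var_\pi f\le C\Delta^2\min\{n,1/\eta\}^{27}\,W_{\max}^3\,\cD(f)$ for all $f$.
\end{lemma}

\begin{lemma}\label{lem:parallel}
If $\Gamma\ge1$ and $\Var_\pi f\le\Gamma\,\cD(f)$ for all $f$, then
$\Trel\le C\Delta^8\Gamma/p$, where $p=aq(1-a)^{2\Delta-2}$.
\end{lemma}

For $a\le a_c(\Delta)$ we have
$(1-a)^{2\Delta-2}\ge\bigl(1-\frac1{\Delta-1}\bigr)^{4(\Delta-1)}\ge2^{-8}$.
The two lemmas thus imply the theorem.

Lemma \ref{lem:poincare} rests on two propositions. The first one determines the
threshold, and its bound does not involve the activities $\lambda_e$. For
$\beta\ge1$ and a set $B$ of links, let $\pi_{\beta,B}$ be the measure
\eqref{eq:pi} with $b$ replaced by $\beta$ and the same activities, conditioned
on $B\subset F(\sigma)$. Put
\[
\theta(\beta)=\frac{\sqrt\beta-1}{\sqrt\beta+1},\qquad
\eta(\beta)=1-(2\Delta-3)\theta(\beta).
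\]

\begin{proposition}\label{prop:influence}
If $\eta(\beta)>0$, then for all positive activities, every $B$ and every link
$e$,
\[
\sum_{g}\bigl|\pi_{\beta,B}(g\text{ free}\mid e\text{ free})
-\pi_{\beta,B}(g\text{ free})\bigr|\le\frac{6\Delta}{\eta(\beta)} .
\]
\end{proposition}

\begin{proof}
We combine the vertex recursion of Heilmann and Lieb \cite{HL} with the
telescoping of Weitz \cite{Weitz}. Let $K$ be a graph of maximum degree at most
$\Delta$, with positive parameters $\lambda_e,b_e$ on its edges and $h_v$ on its
vertices. Consider the measure on matchings with partition function
\[
Z(K,h)=\sum_\sigma\ \prod_{e\in\sigma}\lambda_e\prod_{e\text{ free}}b_e
\prod_{v\text{ unmatched}}h_v .
\]
Keep the $\lambda_e$ fixed, and let $b_e$ and $h_v$ depend smoothly on a real
parameter. Write $\partial X$ for the derivative of $\log X$ at parameter $0$.
For positive terms, $|\partial\sum_iX_i|\le\max_i|\partial X_i|$. Assume that at
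parameter $0$,
\begin{equation}\label{eq:adm}
b_e=\beta,\qquad|\partial b_e|\le1,\qquad|\partial h_v|\le\Delta-\deg_K(v).
\end{equation}

Let $p_v$ be the probability that $v$ is unmatched, and put
\[
R_v=\frac{1-p_v}{p_v},\qquad r_v=\frac{Z(K-v,h)}{Z(K,h)} .
\]
If $v$ is isolated then $R_v\equiv0$, and we set $\partial R_v=0$. Let
$\theta=\theta(\beta)$, $x=2\Delta/\eta(\beta)$ and $y=\Delta+(\Delta-1)\theta x$.
We claim that
\begin{equation}\label{eq:claim}
|\partial R_v|\le x\quad\text{and}\quad|\partial r_v|\le y
\qquad\text{whenever }\deg_K(v)\le\Delta-1 .
\end{equation}

We use induction on the number of vertices. Let $v$ have $k$ adjacent vertices,
forming the set $N$. For $S\subset N$, let $h^S$ be obtained from $h$ by
multiplying $h_w$ by $b_{vw}$ for each $w\in S$. Put $Z_S=Z(K-v,h^S)$. The system
$(K-v,h^S)$ satisfies \eqref{eq:adm}, and every $w\in N$ has degree at most
$\Delta-1$ in it. For $w\in N\setminus S$,
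\[
\frac{Z_{S\cup\{w\}}}{Z_S}=\frac{R+b_{vw}}{R+1},\qquad R=R_w(K-v,h^S).
\]
The maximum over $R\ge0$ of $\frac R{R+1}-\frac R{R+\beta}$ is $\theta$. So the
induction hypothesis gives
\begin{equation}\label{eq:edge}
\bigl|\partial\bigl(Z_{S\cup\{w\}}/Z_S\bigr)\bigr|\le1+\theta x .
\end{equation}

Splitting according to the state of $v$, we have
$Z(K,h)=h_vZ_N+\sum_{w\in N}\lambda_{vw}Z(K-v-w,h)$. Therefore
\begin{align}
\frac1{r_v}&=h_v\frac{Z_N}{Z_\emptyset}+\sum_{w\in N}\lambda_{vw}\,r_w(K-v,h),
\label{eq:r}\\
R_v&=\sum_{w\in N}\frac{\lambda_{vw}}{h_v}\,r_w\bigl(K-v,h^{\{w\}}\bigr)\,
\frac{Z_{\{w\}}}{Z_N}.\label{eq:R}
\end{align}
The ratio $Z_N/Z_\emptyset$ is a product of $k$ ratios of the form
\eqref{eq:edge}, while $Z_N/Z_{\{w\}}$ is a product of only $k-1$. This saving
of one factor is what makes the threshold sharp. We obtain
\[
|\partial r_v|\le\max\{\Delta+k\theta x,\ y\},\qquad
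|\partial R_v|\le\Delta+y+(k-1)\theta x .
\]
For $k\le\Delta-1$, the first bound is at most $y$ and the second is at most
$2\Delta+(2\Delta-3)\theta x=x$. This proves \eqref{eq:claim}. For $k=\Delta$ the
second bound is $(1+\theta)x$, and $\theta<1/3$. Hence
$|\partial p_v|\le|\partial R_v|\le3\Delta/\eta(\beta)$ at every vertex.

An edge $vw$ is free with probability $p_v(K,h)\,p_w(K-v,h^N)$. So the
logarithmic derivative of this probability is at most $6\Delta/\eta(\beta)$ in
absolute value.

Finally, let $U$ be the set of endpoints of $B$. Take $K=H-U$ and
$h_w=\prod_{u\in U,\,u\sim w}b_{uw}$, with $\partial b_g=\epsilon_g$ for arbitrary
signs $\epsilon_g$. Then \eqref{eq:adm} holds, and the measure at parameter $0$ is
$\pi_{\beta,B}$. A link that meets $U$ is free with probability $p_w$ for some
$w$, or with probability $1$. Thus
$|\partial\Pr(e\text{ free})|\le6\Delta/\eta(\beta)$ for every link $e$ of $H$.
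Direct differentiation gives
\[
\partial\Pr(e\text{ free})=\sum_g\epsilon_g
\bigl(\Pr(g\text{ free}\mid e\text{ free})-\Pr(g\text{ free})\bigr).
\]
Choosing the signs completes the proof.
\end{proof}

The second proposition treats the collision-free measure. For a common
activity, size-independent bounds of this kind are known \cite{CFJ}. We need
unequal activities, so we give a proof. It uses the paths and the encoding of
Jerrum and Sinclair \cite{JS}, applied to one component at a time as in
\cite{CFJ}.

\begin{proposition}\label{prop:md}
Let $\mu(\sigma)\propto\prod_{e\in\sigma}\lambda_e$ on the matchings of a simple
graph of maximum degree at most $\Delta$. If $\Lambda\ge1$ and all
$\lambda_e\le\Lambda$, then $\Var_\mu f\le32\Delta^2\Lambda^3\,\cD_\mu(f)$, where
$\cD_\mu$ is defined as $\cD$ with $\mu$ in place of $\pi$.
\end{proposition}

\begin{proof}
Call $(M,e)$ a \emph{step} if $e\notin M$ and $M+e$ is a matching. Then
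\[
\cD_\mu(f)=\sum_{(M,e)}c(M,e)\bigl(f(M+e)-f(M)\bigr)^2,\qquad
c(M,e)=\frac{\mu(M)\lambda_e}{1+\lambda_e}\ge\frac{\mu(M)\lambda_e}{2\Lambda}.
\]
Let $X,Y$ be independent with law $\mu$. The components of their symmetric
difference $X\oplus Y$ are paths and cycles. Given the multiset $X+Y$, each
component is shared between $X$ and $Y$ in one of two ways, uniformly and
independently. We have
$\Var_\mu f=\frac12\E(f(X)-f(Y))^2\le2\,\E\Var(f(X)\mid X+Y)$. So the
Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\Var_\mu f\le\tfrac12\,\E\sum_{L}\bigl(f(X)-f(X\oplus L)\bigr)^2,
\end{equation}
where $L$ ranges over the components.

Fix a direction on every path and cycle of the graph. List $L$ in order as
$x_1,y_1,\dots,x_\ell,y_\ell$, with $x_i\in X$ and $y_i\in Y$. On a path, $x_1$ or
$y_\ell$ may be absent. On a cycle, choose $x_1$ uniformly among the $\ell$ links
of $X$. Regard $y_0$ and $x_{\ell+1}$ as absent, and put
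\[
M_i=(X\setminus L)\cup\{y_1,\dots,y_{i-1}\}\cup\{x_{i+2},\dots,x_\ell\},
\qquad0\le i\le\ell .
\]
Since $M_i+y_i=M_{i+1}+x_{i+2}$, the steps $(M_i,x_{i+1})$ and $(M_i,y_i)$, with
those of absent links omitted, lead from $X$ to $X\oplus L$. There are $|L|$ of
them. By Cauchy--Schwarz, each term of \eqref{eq:ES} is at most $|L|$ times the
sum of the squared increments of $f$ along these steps.

Encode such a step $(M,e)$, with $M=M_i$, by the matching
\[
M'=(Y\setminus L)\cup\{x_1,\dots,x_i\}\cup\{y_{i+1},\dots,y_\ell\},
\]
leaving out $x_1$ when $L$ is a cycle and $1\le i<\ell$. The \emph{type} of the
step records whether $e$ is $y_i$ or $x_{i+1}$, and which link, if any, is the
other of the two. There are at most $4\Delta$ types.

Treat paths and cycles separately. In either case $(M,e)$, the type and $M'$
determine $X$, $Y$, $L$ and $x_1$. Indeed, $M+M'+y_i+x_{i+1}$ equals $X+Y$, apart
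from an omitted $x_1$, which joins the two ends of the component of $e$. The
type tells which links of $L$ lie in $X$, and $X$ agrees with $M$ outside $L$. If
nothing is omitted from a cycle, then $x_1$ is $e$ or the link after $e$,
according to the type. Counting the missing links also gives
\[
\mu(X)\mu(Y)\le
\begin{cases}
2\Lambda^2\,c(M,e)\,\mu(M')&\text{for a path,}\\
2\Lambda^3\,c(M,e)\,\mu(M')&\text{for a cycle.}
\end{cases}
\]

For a cycle, the factor $|L|=2\ell$ is multiplied by the probability $1/\ell$ of
the choice of $x_1$. Summing over $M'$ and over types, cycles contribute at most
$16\Delta\Lambda^3\cD_\mu(f)$ to the expectation in \eqref{eq:ES}.

For a path, let $u,v$ be the ends of the subpath formed by $y_i$ and $x_{i+1}$.
They are unmatched in $M$, and are determined by $e$ and the type. The rest of
$L$ consists of the components of $M\oplus M'$ at $u$ and at $v$. Fix $M$, let
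$M'$ have law $\mu$, and explore such a component from its end. Given the links
of $M'$ found so far, the rest of $M'$ has a law of the same form on the
remaining graph. So the next vertex examined is unmatched in $M'$ with
probability at least $1/(1+\Delta\Lambda)$, and the component has expected length
at most $2\Delta\Lambda$. Thus
$\sum_{M'}\mu(M')|L|\le2+4\Delta\Lambda\le6\Delta\Lambda$ for each step and type.
Paths therefore contribute at most $48\Delta^2\Lambda^3\cD_\mu(f)$. Substituting
both bounds in \eqref{eq:ES} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poincare}]
We remove the attraction by revealing free links gradually. This is a
localization scheme in the sense of Chen and Eldan \cite{CE}, of the
event-based kind in \cite[Remark 1.5]{CJM}. The treatment of the critical point
follows the idea of \cite{CCYZ}.

Let $\sigma$ have law $\pi$, and give each link an independent exponential clock
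of rate $1$. Let $B_s$ be the set of links of $F(\sigma)$ whose clocks have rung
by time $s$, for $0\le s\le\log b$. By Bayes' rule, the law of $\sigma$ given the
history up to time $s$ is $\pi_{\beta,B_s}$ with $\beta=be^{-s}$. Write $\E_s$,
$\Var_s$ and $\Cov_s$ for this law, and let $\chi_e$ be the indicator that $e$ is
free.

A link $e\notin B_s$ is revealed at rate $\E_s\chi_e$. The martingale $\E_sf$ then
jumps by $c_e=\Cov_s(f,\chi_e)/\E_s\chi_e$, and it is smooth between jumps. For
$e\in B_s$ we have $c_e=0$. Hence $V(s)=\E\Var_sf$ satisfies
\[
-V'(s)=\E\,Q_s,\qquad Q_s=\sum_ec_e^2\,\E_s\chi_e .
\]
Put $\kappa(\beta)=\min\{n,6\Delta/\eta(\beta)\}$. By Proposition
\ref{prop:influence} and the trivial bound,
$\sum_g|\Cov_s(\chi_e,\chi_g)|\le\kappa(\beta)\,\E_s\chi_e$. Therefore
\[
Q_s^2=\Cov_s\Bigl(f,\sum_ec_e\chi_e\Bigr)^2
\le\Var_sf\cdot\sum_{e,g}c_e^2\,|\Cov_s(\chi_e,\chi_g)|
\le\kappa(\beta)\,Q_s\Var_sf .
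\]
It follows that $-V'(s)\le\kappa(be^{-s})V(s)$.

For $0\le u\le\log b$ we have $\theta(e^u)=\tanh(u/4)\le1/3$. So $\eta(e^u)$
decreases from $1$ to $\eta$ at rate at least $2\Delta/9$. Changing variables,
\[
\int_0^{\log b}\kappa(e^u)\,du\le27\int_\eta^1\min\{n,1/\xi\}\,d\xi
\le27\bigl(1+\log\min\{n,1/\eta\}\bigr).
\]
Thus $\Var_\pi f=V(0)\le e^{27}\min\{n,1/\eta\}^{27}\,V(\log b)$.

At time $\log b$ we have $\beta=1$. The conditional law is then that of
Proposition \ref{prop:md} on a subgraph of $H$. We may take $\Lambda=6W_{\max}$,
because $t\le3$. Further conditioning can only reduce an expected conditional
variance, so the average of the conditional forms $\cD_\mu(f)$ is at most
$\cD(f)$. Hence $V(\log b)\le32\Delta^2(6W_{\max})^3\cD(f)$, which proves the
lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:parallel}]
Let $f$ have mean zero, and put $k=2\Delta^2$. By \eqref{eq:form}, it suffices to
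show that
\begin{equation}\label{eq:goal}
\E\Var(f(\sigma)\mid\rho)\ge\frac{p}{8k^4\Gamma}\,\|f\|^2 .
\end{equation}
Call two links \emph{close} if their distance in $G$ is $1$ or $2$. Each link is
close to fewer than $k$ others. So the links can be split into classes
$I_1,\dots,I_k$, none containing a close pair. Each factor and each constraint
in \eqref{eq:pi} involves only pairwise close links. Hence the links of a set
$S$ with no close pair are conditionally independent given the rest. Their
projections commute, and $\Pi_S=\prod_{e\in S}\Pi_e$.

Toss the attempt coin and the noise coin of every link in advance,
independently of $\sigma$. Let $J$ be the set of links whose two coins are
favorable and whose neighbors all have unfavorable attempt coins. Then
$\Pr(e\in J)\ge p$ for every $e$.

Given the coins, $\rho$ depends only on the part of $\sigma$ outside $J$. To see
this, note that a link with a favorable attempt coin has no neighbor in $J$. So
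the part of $\sigma$ outside $J$ determines which links outside $J$ attempt, and
which of these succeed. A link of $J$ belongs to $\rho$ exactly when none of its
neighbors is in $\sigma$. Consequently, for each $j$,
\begin{equation}\label{eq:J}
\E\Var(f(\sigma)\mid\rho)\ge\E\|f-\Pi_Jf\|^2\ge\E\|f-\Pi_{J\cap I_j}f\|^2
\ge p\,\|f-\Pi_{I_j}f\|^2 .
\end{equation}
For the last inequality, diagonalize the projections $\Pi_e$, $e\in I_j$,
simultaneously. An eigenvector killed by $\Pi_{I_j}$ is killed by some $\Pi_e$,
and that $e$ lies in $J$ with probability at least $p$.

Now put $f_0=f$, $f_j=\Pi_{I_j}f_{j-1}$ and $\Sigma=\sum_j\|f-\Pi_{I_j}f\|^2$. The
decomposition $f-f_j=(f-\Pi_{I_j}f)+\Pi_{I_j}(f-f_{j-1})$ is orthogonal, so
$\|f-f_j\|^2\le\Sigma$ for all $j$. Therefore
\begin{equation}\label{eq:loss}
\|f\|^2-\|f_k\|^2=\sum_j\|f_{j-1}-f_j\|^2\le4k\Sigma .
\end{equation}

The remaining step is the detectability lemma \cite{AALV}, with the proof of
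\cite{AAV}. The function $f_k$ is obtained from $f$ by applying each $\Pi_g$ once.
Let $\delta_g$ be the part removed by $\Pi_g$, so that
$\sum_g\|\delta_g\|^2=\|f\|^2-\|f_k\|^2$. Just after $\Pi_e$ is applied, the image
of the current function under $1-\Pi_e$ is zero. A later $\Pi_g$ increases the
norm of this image by at most $\|\delta_g\|$, and does not increase it unless $g$
is close to $e$. Thus
$\|f_k-\Pi_ef_k\|\le\sum_{g\text{ close to }e}\|\delta_g\|$. Since $f_k$ has mean
zero,
\[
\|f_k\|^2\le\Gamma\,\cD(f_k)\le\Gamma k^2\bigl(\|f\|^2-\|f_k\|^2\bigr).
\]
With \eqref{eq:loss}, this gives $\|f\|^2\le8k^3\Gamma\,\Sigma$. Averaging
\eqref{eq:J} over $j$ now proves \eqref{eq:goal}. This completes the proof of
Lemma \ref{lem:parallel}, and with it that of Theorem \ref{thm:fast}.
\end{proof}

\subsection{Slow mixing}

We find a bottleneck in a random network, as was done for independent sets in
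\cite{DFJ}. Put $d=\Delta-1$. A \emph{cell} is a \emph{heavy} link with $d$
half-links at each of its two ends. Take $m$ cells, and pair their $2dm$
half-links uniformly at random to form the \emph{light} links. The result is
$\Delta$-regular and has $n=\Delta m$ links. Light links have weight $1$, and so
activity $\lambda=2qt$. Heavy links have an activity $\gamma$, to be chosen.

Expand $b^{|F(\sigma)|}=(1+t)^{|F(\sigma)|}$ as a sum over marked subsets of
$F(\sigma)$. Label a link $2$ if it is active, $1$ if it is marked, and $0$
otherwise. The normalizing constant $Z$ of \eqref{eq:pi} becomes a sum over
labelings, with a factor $t$ for each label $1$ and the activity for each label
$2$. The only constraint is that a label $2$ at a station forces all other
labels there to be $0$. Read on half-links, this defines $Z$ even if the pairing
creates loops or parallel links.

Give each half-link the square root of the factor of its link. For
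$\mathbf j\in\{0,1,2\}^{2d}$, let $\varphi(\mathbf j)$ be the total weight of a
cell whose half-links carry the labels $\mathbf j$. Summing over the three
labels of the heavy link, we get for $z=(z_0,z_1,z_2)$
\[
\Phi(z):=\sum_{\mathbf j}\varphi(\mathbf j)\prod_{i}z_{j_i}
=g_0(z)^2+g_1(z)^2+g_2(z)^2,
\]
where
\[
g_0=(z_0+\sqrt t\,z_1)^d+d\sqrt\lambda\,z_2z_0^{d-1},\qquad
g_1=\sqrt t\,(z_0+\sqrt t\,z_1)^d,\qquad g_2=\sqrt\gamma\,z_0^d .
\]
Let $\mathbb S$ be the set of nonnegative unit vectors in $\mathbb R^3$. Put
$\Phi_*=\max_{\mathbb S}\Phi$ and $\omega(z)=g_2(z)^2/\Phi(z)$, with $\omega=0$
where $\Phi=0$. Note that $\Phi_*\ge\Phi(1,0,0)=1+\gamma$.

Every maximizer has positive coordinates. Indeed, $\Phi>0$ forces $z_0+z_1>0$.
The partial derivatives in $z_0$ and $z_1$ are then positive, so $z_0,z_1>0$. The
partial derivative in $z_2$ is then positive, so $z_2>0$.

We prove two lemmas. The first says that the fraction of active heavy links
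stays near the values of $\omega$ at maximizers. The second restricts these
values.

\begin{lemma}\label{lem:random}
Fix $\varepsilon>0$ and $0<\gamma_1<\gamma_2$. For all large $m$, some pairing
gives a simple network in which, for all $\gamma\in[\gamma_1,\gamma_2]$ and all
$k$,
\[
\pi(\text{exactly $k$ heavy links are active})\le e^{\varepsilon m}
\max_{z\in\mathbb S}\Bigl(\frac{\Phi(z)}{\Phi_*}\,e^{-2(k/m-\omega(z))^2}\Bigr)^m .
\]
\end{lemma}

\begin{proof}
Suppose that $n_j$ half-links have label $j$. If all $n_j$ are even, the pairing
joins only equal labels with probability $\prod_j(n_j-1)!!/(2dm-1)!!$. Otherwise
it never does. By Stirling's formula, this probability is within constant
factors of
\begin{equation}\label{eq:pair}
\prod_j\Bigl(\frac{n_j}{2dm}\Bigr)^{n_j/2}=\max_{z\in\mathbb S}\prod_jz_j^{n_j}.
\end{equation}
Let $Z_k$ be the part of $Z$ with $k$ active heavy links. There are polynomially
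many vectors $(n_j)$. So \eqref{eq:pair} and Hoeffding's inequality give
\begin{equation}\label{eq:first}
\begin{split}
\E Z_k&\le m^{O(1)}\max_{z\in\mathbb S}\Phi(z)^m\binom mk
\omega(z)^k(1-\omega(z))^{m-k}\\
&\le m^{O(1)}\max_{z\in\mathbb S}\Bigl(\Phi(z)\,e^{-2(k/m-\omega(z))^2}\Bigr)^m .
\end{split}
\end{equation}
The ratio $Z_k/\E Z_k$ does not depend on $\gamma$. By Markov's inequality, with
probability $1-o(1)$ it is at most $m^2$ for all $k$ and $\gamma$.

We next show that for fixed $\gamma$, with probability $1-o(1)$,
\begin{equation}\label{eq:quenched}
\log Z\ge m\log\Phi_*-o(m).
\end{equation}
Let $z$ be a maximizer. Label the cells independently, with probabilities
$\varphi(\mathbf j)\prod_iz_{j_i}/\Phi_*$. All $n_j$ are even with probability
bounded away from $0$, because the last two cells can correct the parities of
$n_1$ and $n_2$. So \eqref{eq:pair} gives $\E Z\ge c\,\Phi_*^m$ for some $c>0$.

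Applying \eqref{eq:pair} to the nine pairs of labels gives
$\E Z^2\le m^{O(1)}\max_w\Phi_2(w)^m$. Here $w$ ranges over the nonnegative
$3\times3$ matrices whose squared entries sum to $1$, and
\[
\Phi_2(w)=\sum_{\mathbf j,\mathbf j'}\varphi(\mathbf j)\varphi(\mathbf j')
\prod_iw_{j_ij'_i}.
\]
We bound $\Phi_2$ by multiplicativity of norms. This approach to second moments
is from \cite{GSV}, and the argument for nonnegative tensors is as in
\cite{ZCH}.

Banach's theorem \cite{Banach} states that a symmetric multilinear form on a
Euclidean space attains its largest absolute value over unit vectors at equal
arguments. Let $\mathbf g$ be the symmetric $d$-linear map with diagonal
$(g_0,g_1,g_2)$. Its coefficients are nonnegative. Applying the theorem to
$\langle u,\mathbf g\rangle$ for unit vectors $u$ shows that
$|\mathbf g|\le\sqrt{\Phi_*}$ on unit arguments. The $2d$-linear form with
coefficients $\varphi$ is the inner product of two copies of $\mathbf g$, so it
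is at most $\Phi_*$ on unit arguments. Let $\zeta\in\mathbb S$ be the vector of
the Euclidean norms of the rows of $w$. Summing first over $\mathbf j'$, we get
\[
\Phi_2(w)\le\Phi_*\sum_{\mathbf j}\varphi(\mathbf j)\prod_i\zeta_{j_i}
=\Phi_*\,\Phi(\zeta)\le\Phi_*^2 .
\]
By the Paley--Zygmund inequality, $\Pr(Z\ge\frac c2\Phi_*^m)\ge m^{-O(1)}$.

Deleting a light link changes $Z$ by a factor of at most $1+t+\lambda$, since its
label can always be reset to $0$. So exchanging partners between two pairs
changes $\log Z$ by $O(1)$. Any function of a uniform pairing with this property
deviates from its mean by $u$ or more with probability at most
$2e^{-\Omega(u^2/m)}$ \cite[Theorem 2.19]{Wormald}. Together with the last bound,
this proves \eqref{eq:quenched}.

Both $m^{-1}\log Z$ and $\log\Phi_*$ are $1$-Lipschitz in $\log\gamma$. Applying
\eqref{eq:quenched} on a finite grid shows that, with probability $1-o(1)$,
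$Z\ge e^{-\varepsilon m/2}\Phi_*^m$ throughout $[\gamma_1,\gamma_2]$. Finally, the
$2d$-regular multigraph that the pairing forms on the cells is simple with
probability bounded away from $0$ \cite{Wormald}, and the network is then simple
too. So some pairing has all of these properties, and \eqref{eq:first} gives the
lemma.
\end{proof}

\begin{lemma}\label{lem:saddle}
For every $\gamma>0$ and every maximizer $z$ of $\Phi$ on $\mathbb S$, there are
$\alpha,x>0$ such that
\begin{gather}
1-\omega(z)=\alpha\Bigl(1+\frac{x(1+x)}{b+x}\Bigr),\label{eq:s1}\\
x\le\frac{x(b+x)}{1+x}\le2dq\,\frac{(2d-2)^{2d-2}}{(2d-1)^{2d-1}}
\le\frac{qd}{e(d-1)},\label{eq:s2}\\
4(d-1)\alpha(1-\alpha)-\frac{2d\alpha x}{b+x}\le\frac1{\sqrt b-1}.\label{eq:s3}
\end{gather}
\end{lemma}

\begin{proof}
Write $z$ as a multiple of $(1,\sqrt t\,p,y)$ with $p,y>0$. Put $s=1+tp$,
$c=d\sqrt\lambda\,y$ and
\[
N=1+tp^2+y^2,\qquad D=bs^{2d}+2cs^d+c^2+\gamma .
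\]
By homogeneity, $(p,y)$ is an interior maximum of $\Psi=\log D-d\log N$, and
$\omega(z)=\gamma/D$. Define $x=c/s^d$ and $\alpha=s^{2d}(b+x)/D$. Then
\eqref{eq:s1} is immediate.

The equation $\Psi_p=0$ reads $\alpha=ps/N$. The equation $\Psi_y=0$ reads
\[
y=\frac{\sqrt\lambda\,N(s^d+c)}{D}=\sqrt\lambda\,ps^{1-d}\,\frac{1+x}{b+x}.
\]
Since $\lambda=2qt$, it follows that $x(b+x)/(1+x)=2dq\,u(1+u)^{1-2d}$ with
$u=tp$. The right side is largest at $u=1/(2d-2)$, which gives \eqref{eq:s2}.

Differentiating twice in $p$, with $y$ fixed, gives
\[
\frac{s^2}{t^2}\Psi_{pp}=2d(2d-1)\alpha-\frac{2d^2\alpha x}{b+x}-4d^2\alpha^2
-\frac{2ds^2}{tN}+\frac{4dp^2s^2}{N^2}.
\]
Substitute $ps/N=\alpha$ and $s^2/(tN)=s/(tN)+\alpha$. The condition
$\Psi_{pp}\le0$ becomes
\[
4(d-1)\alpha(1-\alpha)-\frac{2d\alpha x}{b+x}\le\frac{2s}{tN}.
\]
Finally, $s/N\le(1+tp)/(1+tp^2)\le(1+\sqrt b)/2$, the maximum being attained at
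$p=1/(1+\sqrt b)$. Since $t=b-1$, this gives \eqref{eq:s3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
In each case we shall find $\gamma_1>0$ and a closed interval $I\subset(0,1)$, of
length $|I|\le1/2$, such that:
\begin{itemize}
\item[(i)] no maximizer of $\Phi$ has $\omega\in I$, for any $\gamma$;
\item[(ii)] at $\gamma=\gamma_1$, every maximizer has $\omega<\min I$;
\item[(iii)] $qt/\gamma_1<|I|$.
\end{itemize}
We first deduce slow mixing from these properties.

Since $\Phi_*\ge\gamma$, maximizers have $1-\omega=O(1/\gamma)$. Choose
$\gamma_2>\gamma_1$ at which they all have $\omega>\max I$. The function
\[
(\gamma,\xi)\mapsto\max_{z\in\mathbb S}\frac{\Phi(z)}{\Phi_*}\,
e^{-2(\xi-\omega(z))^2}
\]
is continuous. It is less than $1$ unless $\xi$ is the value of $\omega$ at a
maximizer. Now let $\xi$ be the fraction of active heavy links. By compactness
and Lemma \ref{lem:random} with small $\varepsilon$, there is $c>0$ such that, for
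all large $m$, some network satisfies
\begin{align*}
\pi(\xi\in I)&\le e^{-cm}&&\text{for all }\gamma\in[\gamma_1,\gamma_2],\\
\pi(\xi\ge\min I)&\le e^{-cm}&&\text{at }\gamma=\gamma_1,\\
\pi(\xi\le\max I)&\le e^{-cm}&&\text{at }\gamma=\gamma_2 .
\end{align*}
By continuity, some $\gamma\in[\gamma_1,\gamma_2]$ gives the event
$\mathcal A=\{\xi>\max I\}$ probability $1/2$. The heavy weight $\gamma/(2qt)$ is
bounded in $m$, and is at least $1$ by (iii).

To leave $\mathcal A$ in one slot, the chain must either enter $\{\xi\in I\}$ or
release more than $|I|m$ heavy links. Heavy links release independently, with
probability $qt/\gamma\le qt/\gamma_1<|I|$. By Hoeffding's inequality, the
stationary probability of a step out of $\mathcal A$ is therefore
$e^{-\Omega(m)}$. Taking the indicator of $\mathcal A$ as a test function gives
$1-\|P^*\|\le4e^{-\Omega(m)}$. Since $n=\Delta m$, the algorithm is slow.

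It remains to verify (i)--(iii). For (ii) we use that $\omega\le\gamma/\Phi_*$ at
a maximizer.

\emph{Case (a).} The condition $a>a_c(\Delta)$ says that $1/(\sqrt b-1)<d-1$.
Choose $I=[\frac12-\delta,\frac12+\delta]$, with $0<\delta<\frac14$, such that
$4(d-1)\omega(1-\omega)>1/(\sqrt b-1)$ on $I$. As $q\to0$, \eqref{eq:s2} and
\eqref{eq:s1} give $x\to0$ and $\alpha-(1-\omega)\to0$, uniformly in $\gamma$. So
for small $q$, \eqref{eq:s3} gives (i). With $\gamma_1=1/4$, (ii) holds, and so
does (iii) for small $q$.

\emph{Case (b).} It suffices to take $\Delta=5$, so that $d=4$, $b=2$ and
$t=q=1$. Let $I=[0.45,0.58]$. By \eqref{eq:s2},
$x(2+x)/(1+x)\le8\cdot6^6/7^7<0.46$, and hence $x\le0.26$. By \eqref{eq:s1},
$\alpha\le1-\omega\le1.15\alpha$. So $\omega\in I$ would imply
$\alpha\in[0.36,0.55]$. The left side of \eqref{eq:s3} is at least
$11.07\alpha-12\alpha^2$. This concave function equals $2.43$ at $0.36$ and
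$2.4585$ at $0.55$. The right side is $1+\sqrt2<2.42$, so (i) holds.

Take $\gamma_1=12$. Since $\Phi_*\ge\Phi(2^{-1/2},2^{-1/2},0)\ge32$, maximizers at
$\gamma_1$ have $\omega\le3/8$, which gives (ii). Also $1/12<0.13$, which gives
(iii).

\emph{Case (c).} Again let $I=[0.45,0.58]$. For large $d$, \eqref{eq:s2} gives
$x\le0.37$, so that $\alpha\le1-\omega\le1.37\alpha$. Then $\omega\in I$ would
imply $\alpha\in[0.3,0.55]$. Divide \eqref{eq:s3} by $d-1$. For large $d$ the left
side is at least $3.45\alpha-4\alpha^2\ge0.675$, while the right side tends to
$2/A\le2/3$. So (i) holds. With $\gamma_1=1/4$, (ii) holds, and (iii) holds for
large $d$ because $t\to0$.
\end{proof}

\subsection{Relation to earlier work}

Shah and Shin \cite[Lemma 3]{SS} give
$\Trel\le2^{4n(2^n+2)+2}\,W_{\max}^{4n}$. Shah, Shin and Tetali
\cite[Lemma 3]{SST} give a bound of similar form for a variant in which links
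sense attempts. Those bounds apply to every interference graph, whereas ours
apply to line graphs. Jiang and Walrand \cite{JW} compute service rates in the
presence of collisions and tune the transmission lengths to approach capacity.
The fast mixing results of \cite{JLNSW} require small activities, and concern a
protocol in which a control phase prevents data collisions.

The measure \eqref{eq:pi} is a monomer--dimer model with attraction between
adjacent monomers. Without attraction there is no phase transition \cite{HL} and
mixing is polynomial \cite{JS}, with recent improvements in \cite{CFJ,MY}. In
particular, Proposition \ref{prop:md} applies to the networks and activities of
Theorem \ref{thm:slow}, so the bottleneck there is caused by the factor
$b^{|F(\sigma)|}$ that collisions introduce. With attraction, Alberici, Contucci
and Mingione \cite{ACM} found a phase transition on the complete graph with equal
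activities. Our results locate the largest attraction that is harmless on every
graph of maximum degree $\Delta$ and for all activities, namely
$b=\bigl((\Delta-1)/(\Delta-2)\bigr)^2$. We know of no earlier determination of
this value.

Two matters are left open. For $q=1$ we settle $a=1/2$ at every degree, but we do
not find the exact critical value of $a$. Also, all of our results concern fixed
weights, as do the two lemmas of \cite{SS}. We prove no bound on queue sizes
when the weights follow the queues.

\end{document}
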